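\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Do}{D_{\mathrm o}}
\newcommand{\Df}{D_{\mathrm f}}
\newcommand{\hDo}{\widehat D_{\mathrm o}}
\newcommand{\hDf}{\widehat D_{\mathrm f}}
\newcommand{\wo}{w_{\mathrm o}}
\newcommand{\wf}{w_{\mathrm f}}
\newcommand{\Jo}{J_{\mathrm o}}
\newcommand{\Jf}{J_{\mathrm f}}
\newcommand{\hb}{\widehat b}
\newcommand{\hV}{\widehat V}
\newcommand{\hth}{\widehat\theta}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\tO}{\widetilde O}
\newcommand{\br}[1]{\langle #1\rangle}

\title[Limits of Frozen-Likelihood Policy Evaluation]{An Exact Error Rate and a H\"older Threshold for Frozen-Likelihood Policy Evaluation with One-Dimensional L\'evy Dynamics}
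\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ye, Tian, and Zhu evaluate a policy under Brownian and $2\alpha$-stable noise by maximizing a frozen-coefficient likelihood and solving the resulting integro-differential equation. We study the error that remains with unlimited data sampled at step $h$. We work in one dimension, with periodic coefficients, known $\alpha$, and known positive bounds on the noise coefficients. For $C^2$ coefficients with a nonconstant Brownian part, fitted pointwise or in a Fourier space containing them, the drift bias has exact order $h^{1-\alpha}\log^{2-\alpha}(1/h)$, and we compute its leading term. For a suitable $C^2$ reward, the value error is at least of this order under every bounded reweighting of the increments beyond a fixed threshold. Plain time discretization of the uncensored process has error $O(h)$. For $\gamma$-H\"older coefficients, the pointwise fit gives a consistent value function if $\gamma>\alpha-1/2$. When $\alpha>1/2$, this exponent cannot be lowered. We construct one driftless model, H\"older of every order below $\alpha-1/2$, whose learned value functions accumulate, as $h\to0$, at the value function of every continuous periodic drift.
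\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning is often applied to systems that move continuously but are recorded only at multiples of a time step $h$. One may treat the records as a discrete Markov decision process, at the price of an $O(h)$ error in the value function. One may instead learn a continuous-time model and compute the value function from it. A main reason to take the second route is the hope of a smaller discretization error \cite{YTZ,Zhu}.

Ye, Tian, and Zhu \cite{YTZ} develop this route for continuous-time policy evaluation under the dynamics
\[
dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t+\sigma(X_{t-})\,d\mathsf L_t ,
\]
where $W$ is a Brownian motion and $\mathsf L$ is a symmetric $2\alpha$-stable process, $0<\alpha<1$. Put $\Do=\Sigma^2/2$, $\Df=|\sigma|^{2\alpha}$ and $\Lambda=(-\partial_x^2)^\alpha$. The value function $V(x)=\E_x\int_0^\infty e^{-\beta t}r(X_t)\,dt$ solves the partial integro-differential equation (PIDE)
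\begin{equation}\label{eq:pide}
\cL V:=\beta V-bV'-\Do V''+\Df\Lambda V=r .
\end{equation}
Their method estimates $\Theta=(b,\Do,\Df)$ from a likelihood in which the coefficients are frozen at the start of each step. A tail correction reweights the large increments, and \eqref{eq:pide} is then solved with the fitted coefficients. For periodic $\gamma$-H\"older data with small $\gamma$, they bound the value error by the $C^{0,\gamma}$ error of the coefficients \cite[Theorem 3.1]{YTZ}. They name freezing as an important source of coefficient error and leave its analysis open.

We determine how accurate this method can be once sampling and optimization errors are removed. All results concern one-dimensional periodic models with known $\alpha$, and maximizers of the expected log-likelihood with the noise coefficients confined to a fixed positive range. The contributions are the following.

\begin{enumerate}
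\item \textit{The exact coefficient error.} For $C^2$ coefficients, the pointwise fit satisfies
\[
\hb-b=\bigl(-\kappa_\alpha\Df\Do^{-\alpha}\Do'+o(1)\bigr)\,h^{1-\alpha}\log^{2-\alpha}(1/h)
\]
with an explicit $\kappa_\alpha>0$. In a Fourier space containing the true coefficients, the leading term is a projection of this one. It is nonzero whenever $\Do$ is nonconstant.

\item \textit{A lower bound that survives tail correction.} In either setting, every model with nonconstant $\Do$ has a $C^2$ reward whose value error is at least $c\,h^{1-\alpha}\log^{2-\alpha}(1/h)$. The bound is uniform over bounded reweightings beyond a fixed threshold, even those chosen with knowledge of the true model. The method therefore falls short of first order for every $\alpha$.

\item \textit{A sharp H\"older exponent for consistency.} The value function of the pointwise fit converges to $V$ if the coefficients are $\gamma$-H\"older with $\gamma>\alpha-1/2$. For each $\alpha>1/2$, there is a driftless model, H\"older of every order below $\alpha-1/2$, for which it does not. Along suitable sequences $h\to0$, it converges instead to the value function of any prescribed continuous periodic drift.
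\end{enumerate}

The stability theorem of \cite{YTZ} is not contradicted. Our results concern its hypothesis, namely that the fitted coefficients are close to the true ones. For $\alpha>1/2$, H\"older continuity with a small exponent does not ensure this, even with unlimited data and $h\to0$.

\medskip
\noindent{\bf Related work.}
For diffusions with smooth coefficients and no jumps, higher-order policy evaluation is developed in \cite{Zhu,Mou} and higher-order likelihood contrasts in \cite{Kessler}. Nguyen \cite{Nguyen} computes the leading bias of likelihoods built from density expansions in that setting. With jumps, Gloter, Loukianova, and Mai \cite{GLM} give sufficient sampling conditions for efficient drift estimation after thresholding, assuming summable jumps. Amorino and Gloter \cite{AG} allow nonsummable jumps and remove the bias by centering at the exact truncated conditional mean, which they expand with upper bounds on the remainder. Both papers assume smooth coefficients and use Gaussian contrasts. Masuda \cite{Masuda} studies the stable quasi-likelihood without a Brownian part.

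The likelihood used here is closest to those of A\"it-Sahalia and Jacod \cite{AJ}, who compute Fisher information for constant coefficients, and of Bayraktar and Cl\'ement \cite{BC}, who study efficient estimation of the noise parameters. The division of the density into a Gaussian core and a stable tail comes from this line of work, and Lemma \ref{lem:density} is a version of such estimates. We know of no earlier result giving the drift bias of this likelihood or a regularity threshold for the resulting value function.

The counterexample adapts two known ideas. A small, rapidly traversed loop can leave a nonzero area in the limit, as in the standard examples of rough path theory \cite{FH}. Two periodic coefficients that are out of phase can produce transport, as in B\"uttiker's ratchet \cite{But}. In our example the transport is created by the estimator. The consistency proof uses Young's dyadic argument \cite{Young} and the principle that a rough scalar drift acts through the primitive of $b/\Do$ \cite{FRW}.

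Section \ref{sec:setting} defines the fits, Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Problem Setting}\label{sec:setting}

Fix $\alpha\in(0,1)$, $\beta>0$ and $M\ge2$. Coefficients, rewards and value functions are $2\pi$-periodic. We assume that $r$ is continuous, $\Theta$ is H\"older continuous, $|b|\le M$, and $D:=(\Do,\Df)$ takes values in $[1/M,M]^2$. The real-valued process $X$ is the unique solution of the martingale problem for $b\partial+\Do\partial^2-\Df\Lambda$ \cite{Stroock}. Here
\[
\Lambda g(z)=\frac{c_\alpha}{2}\int_{\mathbb R}\frac{2g(z)-g(z+y)-g(z-y)}{|y|^{1+2\alpha}}\,dy,
\qquad c_\alpha=\frac{\Gamma(1+2\alpha)\sin(\pi\alpha)}{\pi}.
\]
Splitting the integral at any $\varrho>0$ gives
\begin{equation}\label{eq:Lambda}
|\Lambda g(z)|\le C\varrho^{2-2\alpha}\sup_{|y-z|\le\varrho}|g''(y)|+C\varrho^{-2\alpha}\|g\|_\infty .
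\end{equation}
Fitted coefficients need not be continuous, so we use the following form of the maximum principle.

\begin{lemma}\label{lem:max}
Let $\cL$ have bounded measurable coefficients with $\inf\Do>0$ and $\Df\ge0$. If a periodic $v\in W^{2,\infty}$ has a global minimum at $x_0$, and $\cL v\ge c$ a.e.\ near $x_0$ for some $c\in\mathbb R$, then $\beta v(x_0)\ge c$. For periodic $g\in L^\infty$, the equation $\cL v=g$ has a unique periodic solution in $W^{2,\infty}$, and $\|v\|_\infty\le\|g\|_\infty/\beta$.
\end{lemma}

\begin{proof}
The functions $v'$ and $\Lambda v$ are continuous, with $v'(x_0)=0$ and $\Lambda v(x_0)\le0$. If $\beta v(x_0)<c$, then $v''$ is bounded above by a negative constant near $x_0$, which is impossible at a minimum. This also gives the bound and uniqueness. The operator $\Do^{-1}\cL$ is a compact perturbation of $1-\partial^2:W^{2,\infty}\to L^\infty$, so existence follows from the Fredholm alternative.
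\end{proof}

For continuous data the solution of \eqref{eq:pide} is $C^2$, and Dynkin's formula identifies it with the value function.

For $\vartheta\in\mathcal P_h:=[-1/h,1/h]\times[1/M,M]^2$, let $p_h(\cdot;\vartheta)$ be the density with characteristic function $\exp\{h(i\vartheta_1\xi-\vartheta_2\xi^2-\vartheta_3|\xi|^{2\alpha})\}$. This is the frozen increment density of \cite{YTZ}. A \emph{tail weight} is a measurable function $\chi(x,y)$, periodic in $x$, such that
\begin{equation}\label{eq:weight}
0\le\chi\le M,\qquad \chi(x,y)=1\quad\text{for }|y|\le1/M .
\end{equation}
It may depend on $h$ and on the true model. The expected log-likelihood at $x$ is
\[
\mathcal M_x(\vartheta)=\E_x\bigl[\chi(x,X_h-x)\log p_h(X_h-x;\vartheta)\bigr].
\]
Unbiased data correspond to $\chi\equiv1$. For censored data, $\chi$ is the probability of retaining an increment. The tail correction of \cite{YTZ} multiplies the weight of the retained tail by $1+\mathtt{TCF}/((1-\mathtt{TCF})\mathtt R_{\rm sample})$. Here $\mathtt{TCF}$ is the probability of drawing from the tail pool, and $\mathtt R_{\rm sample}$ is that pool's share of the data. Thus \eqref{eq:weight} covers the correction whenever its thresholds are fixed and this factor stays bounded.

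We consider two kinds of fit.
\begin{enumerate}
\item \textbf{Fourier fit.} Let $\mathcal S_N$ be the real trigonometric polynomials of degree at most $N$. Let $\mu$ be the law of the starting states modulo $2\pi$, assumed fixed, with a density bounded above and away from zero. A Fourier fit maximizes $\int\mathcal M_x(\vartheta(x))\,\mu(dx)$ over the $\vartheta\in\mathcal S_N^3$ with values in $\mathcal P_h$.
\item \textbf{Pointwise fit.} This is a measurable periodic function whose value at each $x$ maximizes $\mathcal M_x$ over $\mathcal P_h$. It is the fit with no restriction on the basis.
\end{enumerate}
Both exist, by compactness and measurable selection. We write $\widehat\Theta=(\hb,\hDo,\hDf)$ for a fit, $\widehat\cL$ for its operator, and $\hV$ for the solution of $\widehat\cL\hV=r$. Uniqueness of the fit is not assumed.

\section{Error Analysis}\label{sec:results}

\subsection{Coefficient Recovery}
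Define
\[
\lambda_h=h^{1-\alpha}\log^{2-\alpha}(1/h),\qquad
\kappa_\alpha=\frac{c_\alpha(4-4\alpha)^{2-\alpha}}{8(2-\alpha)},\qquad
B=-\kappa_\alpha\,\Pi\bigl[\Df\Do^{-\alpha}\Do'\bigr].
\]
For a pointwise fit, $\Pi$ is the identity. For a Fourier fit, it is the orthogonal projection onto $\mathcal S_N$ in $L^2(\Do^{-1}\mu)$.

\begin{theorem}[Coefficient Recovery Error]\label{thm:coef}
Suppose that either $\Theta\in C^2$ and $\widehat\Theta$ is a pointwise fit, or $\Theta\in\mathcal S_N^3$ and $\widehat\Theta$ is a Fourier fit of that fixed degree. As $h\to0$, uniformly over tail weights and fits,
\[
\|\hb-b-\lambda_hB\|_\infty+\|\hDo-\Do\|_\infty=o(\lambda_h).
\]
If $\chi\equiv1$ or $\alpha>1/2$, then also $\|\hDf-\Df\|_\infty=o(\lambda_h)$. The function $B$ vanishes identically if and only if $\Do$ is constant.
\end{theorem}

Informally, a varying $\Do$ skews the Brownian part of an increment. The Gaussian drift score is linear and does not respond to skewness. The score of $p_h$ departs from linearity, because it attributes increments beyond a multiple of $\sqrt{h\log(1/h)}$ to jumps. Part of the skewness is therefore read as drift. This happens far below any fixed tail threshold.

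\subsection{Policy Evaluation}
The bias is not averaged out by the PIDE.

\begin{theorem}[Policy Evaluation Error]\label{thm:value}
Assume either setting of Theorem \ref{thm:coef}.
\begin{enumerate}
\item[(a)] If $\chi\equiv1$ or $\alpha>1/2$, then for every continuous reward
\[
\|\hV-V-\lambda_hU\|_\infty=o(\lambda_h),\qquad\text{where }\cL U=BV'.
\]
\item[(b)] For every $\alpha\in(0,1)$, if $\Do$ is nonconstant, there are a $C^2$ reward and $c,h_0>0$ such that
\[
\|\hV-V\|_\infty\ge c\,h^{1-\alpha}\log^{2-\alpha}(1/h)
\]
for all $h<h_0$, all tail weights and all fits.
\end{enumerate}
\end{theorem}

For a Fourier fit with nonconstant $\Do$, the polynomial $B$ has finitely many zeros per period. In (a), the error then has exact order $\lambda_h$ for \emph{every} nonconstant reward. Theorems \ref{thm:coef} and \ref{thm:value} are proved in Appendix \ref{app:smooth}.

\subsection{H\"older Coefficients}
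The bias contains the product $\Df\Do'$. Suppose that the two coefficients oscillate out of phase, with wavelength near $h^{1/2}$ and amplitude near $h^{\gamma/2}$. The mean of this product is then about $h^{\gamma-1/2}$, which suggests a spurious drift of size $h^{\gamma+1/2-\alpha}$. The next theorem, proved in Appendix \ref{app:rough}, confirms the exponent.

\begin{theorem}[Consistency Threshold]\label{thm:threshold}
Consider pointwise fits with arbitrary tail weights.
\begin{enumerate}
\item[(a)] If $\Theta\in C^{0,\gamma}$ with $\gamma\in(0,1]$ and $\gamma>\alpha-1/2$, then $\|\hV-V\|_\infty\to0$ as $h\to0$, for every continuous reward.
\item[(b)] If $\alpha>1/2$, there is a model $\Theta=(0,\Do,\Df)$, belonging to $C^{0,\gamma}$ for every $0<\gamma<\alpha-1/2$, with the following property. For each continuous periodic $b_*$, there is a sequence of steps $h\to0$ along which
\[
\|\hV-V_*\|_\infty\to0
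\]
for every continuous reward and every choice of tail weights and fits. Here $V_*$ is the value function of the model $(b_*,\Do,\Df)$.
\end{enumerate}
Both statements also hold for Fourier fits of sufficiently high degree, where the required degree depends on $h,\Theta,\chi,\mu$ and $r$.
\end{theorem}

If $b_*\equiv1$, then $V_*=V$ forces $V'\equiv0$. So in (b) the method is inconsistent for every nonconstant reward.

\subsection{Comparison with Other Methods}
With unbiased data, neither failure is caused by a lack of information. For $r\in C^2$, the derivative of $t\mapsto e^{-\beta t}\E_xr(X_t)$ is bounded by $e^{-\beta t}\|\cL r\|_\infty$. Hence
\[
\Bigl|h\sum_{j\ge0}e^{-\beta jh}\E_xr(X_{jh})-V(x)\Bigr|\le \frac{h}{\beta}\|\cL r\|_\infty .
\]
Time discretization is thus first order, even for the model in Theorem \ref{thm:threshold}(b). A model-based method can also avoid both failures. Dynkin's formula gives
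\[
h^{-1}\bigl(\E_xe^{i\xi(X_h-x)}-1\bigr)=ib(x)\xi-\Do(x)\xi^2-\Df(x)|\xi|^{2\alpha}+o(1)
\]
uniformly in $x$. A second application improves the remainder to $O(h)$ when $\Theta\in C^2$. The frequencies $\xi=1,2$ determine $\Theta$ to this accuracy, and Lemma \ref{lem:max} transfers it to $V$.

\section{Conclusion}\label{sec:conclusion}
In the one-dimensional periodic setting studied here, the frozen likelihood converts variation of the Brownian coefficient into drift. For smooth models this limits the accuracy to $h^{1-\alpha}\log^{2-\alpha}(1/h)$. For H\"older models below the exponent $\alpha-1/2$, it can change the limit altogether. Bounded corrections beyond a fixed threshold remove neither effect.

The endpoint $\gamma=\alpha-1/2$ remains open, as do higher dimensions, unknown $\alpha$, and thresholds that shrink with $h$. The results are asymptotic and do not quantify the error at the step sizes used in the experiments of \cite{YTZ}.

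\appendix

\section{The Frozen Density and Its Derivatives}\label{app:density}

In the appendices $h$ is small, and
\[
\ell=\sqrt h,\qquad \epsilon=h^{1-\alpha},\qquad L=\log(1/h),\qquad \br z=(1+z^2)^{1/2},\qquad \nu(z)=\br z^{-1-2\alpha}.
\]
Thus $\lambda_h=\epsilon L^{2-\alpha}$. Positive constants $c,C$ may change from line to line. They do not depend on $h$, the starting state, the tail weight or the choice of fit. We write $F\lesssim G$, or $F=\tO(G)$, for $|F|\le CL^CG$. The symbols $O$ and $\asymp$ hide no logarithms.

For $a,f\in[1/M,M]$, let $Y$ be the L\'evy process with generator $\mathcal A=a\partial^2-\epsilon f\Lambda$, started at $0$. Denote its semigroup by $Q_s$ and its densities by $q_s(z)=q_s(z;a,f)$. Let $\phi_s$ be the centered Gaussian density of variance $2as$. Put
\[
q=q_1,\qquad \phi=\phi_1,\qquad \tilde q=q-\phi,\qquad \wo=\phi/q,\qquad \wf=\epsilon\nu/q .
\]

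\begin{lemma}\label{lem:density}
Let $\partial^n$ be a product of $n\ge1$ operators from $\{\partial_z,\partial_a,\partial_f\}$, of which $i$ are $\partial_z$. Uniformly in $a,f$ and $s\in(0,1]$,
\begin{gather}
q\asymp\phi+\epsilon\nu,\qquad |\tilde q|\le C\epsilon\nu,\qquad |\partial^n\tilde q|\le C\epsilon\nu\br z^{-i},\qquad \wo\le Ce^{-z^2/(8aL)},\label{eq:d1}\\
|\partial^nq|/q+|\partial^n\log q|\le CL^n(\sqrt L+|z|)^{-i},\label{eq:d2}\\
|\partial^n\log q-\partial^n\log\phi|\le C\wf\br z^{2n},\label{eq:d3}\\
|\partial^n\log q|\lesssim\wf\br z^{-i}\quad\text{if $i\ge3$ or $\partial^n$ contains $\partial_f$},\label{eq:d4}\\
|\partial^nq_s|\le C(L+|\log s|)^n(\sqrt s+|z|)^{-i}q_s,\qquad |\Lambda q_s|\le C(\sqrt s+|z|)^{-1-2\alpha}.\label{eq:d5}
\end{gather}
Both $\tilde q/(\epsilon f\nu)$ and $\partial_f\tilde q/(\epsilon\nu)$ tend to $c_\alpha$ as $h\to0$ and $|z|\to\infty$. For some $c_1,c>0$,
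\begin{equation}\label{eq:core}
\wf\le h^c\quad\text{on }|z|\le2c_1\sqrt L,\qquad \int_{|z|>c_1\sqrt L}q\le h^c .
\end{equation}
\end{lemma}

\begin{proof}
Regard $q$ as a function of $a$ and $\tau=\epsilon f\in[0,1]$. For $l\ge1$, the Fourier transform of $\partial_z^i\partial_a^j\partial_\tau^lq$ has $p$-th derivative bounded by $C_p|\xi|^{2\alpha+i-p}e^{-c\xi^2}$ for $\xi\ne0$. For $|z|\ge1$, split the inversion integral smoothly at $|\xi|=1/|z|$, and integrate by parts $p>1+2\alpha+i$ times in the outer part. This gives
\[
|\partial_z^i\partial_a^j\partial_\tau^lq|\le C\nu\br z^{-i}.
\]
Integration in $\tau$ gives the bounds on $\tilde q$. It also shows that $\tilde q/\tau$ and $\partial_\tau q$ both equal $-\Lambda\phi+O(\epsilon\nu)$. The integral formula for $\Lambda$ gives $-\Lambda\phi/\nu\to c_\alpha$ at infinity, which proves the two limits. In particular, $\tilde q\asymp\epsilon\nu$ outside a fixed interval, while $|\tilde q|\le\phi/2$ inside it. Hence $q\asymp\phi+\epsilon\nu$, and
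\[
\wo\le C\min\{1,e^{L-z^2/(8a)}\}\le Ce^{-z^2/(8aL)}.
\]
This proves \eqref{eq:d1}. Since $\wf\le C\epsilon e^{z^2/(4a)}$, \eqref{eq:core} follows as well.

Next, \eqref{eq:d1} gives
\[
\frac{|\partial^nq|}{q}\le C\bigl(\wo\br z^{2n-i}+\wf\br z^{-i}\bigr),\qquad
\Bigl|\frac{\partial^nq}{q}-\frac{\partial^n\phi}{\phi}\Bigr|
=\frac{|\partial^n\tilde q-\tilde q\,\partial^n\phi/\phi|}{q}\le C\wf\br z^{2n}.
\]
A derivative of $\log q$ is a linear combination of products of such ratios, in which the $n$ operators are shared among the factors. This yields \eqref{eq:d2} and \eqref{eq:d3}. In \eqref{eq:d4} we have $\partial^n\log\phi=0$. Use \eqref{eq:d3} for $|z|\le L$, and use \eqref{eq:d2} for $|z|>L$, where $\wf\ge c$.

Finally, $\sqrt s\,q_s(\sqrt s\,z)$ is the density $q$ with $h$ replaced by $sh$. So \eqref{eq:d5} follows from \eqref{eq:d2} and $\Lambda q=-\partial_\tau q$.
\end{proof}

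Let $\psi=-q'/q$ be the location score. Define
\[
I=\int\psi^2q,\qquad \Jo=\int zq\,\psi'',\qquad \Jf=\int zq\,\Lambda\psi ,
\]
the last only for $\alpha>1/2$.

\begin{lemma}\label{lem:moments}
The following hold uniformly in $a,f$.
\begin{enumerate}
\item[(a)] The function $I-1/(2a)$ and its derivatives in $(a,f)$ are $\tO(\epsilon)$.
\item[(b)] $\Jo/\lambda_h\to-\kappa_\alpha fa^{-1-\alpha}$ and $\partial_f\Jo/\lambda_h\to-\kappa_\alpha a^{-1-\alpha}$.
\item[(c)] $(\int q|\Lambda\psi|^2)^{1/2}\le CL^{3/2-\alpha}$. If $\alpha>1/2$, then $|\Jf|+|\partial_a\Jf|\le CL^{3/2-\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R=\tilde q'+z\tilde q/(2a)$, so that $\psi=z/(2a)-R/q$. The function $R$ and its parameter derivatives are $O(\epsilon\br z^{-2\alpha})$. We have $I=-\int q'\psi=1/(2a)-\int\psi R$, so (a) follows from \eqref{eq:d2}.

For (b), integrate by parts twice. The boundary terms decay like $|z|^{-2\alpha}$, and we get
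\[
\Jo=-\int\frac{(zq)''}{q}R,\qquad
\frac{(zq)''}{q}=\wo\Bigl(\frac{z^3}{4a^2}-\frac{3z}{2a}\Bigr)+\frac{(z\tilde q)''}{q}.
\]
The last term and its $f$-derivative are $O(\br z^{-1})$. They contribute $O(\epsilon)$ to $\Jo$ and to $\partial_f\Jo$. In the other terms substitute $z=\sqrt L\,t$. By Lemma \ref{lem:density}, for almost every $t$,
\[
\wo\to\mathbf 1_{\{t^2<4a(1-\alpha)\}},\qquad \wo\wf\to0,\qquad
\frac{L^\alpha R}{\epsilon}\to\frac{c_\alpha f}{2a}\,\frac{\operatorname{sgn}t}{|t|^{2\alpha}} .
\]
We also have $\wo\le Ce^{-ct^2}$ and $L^\alpha|R|/\epsilon\le C|t|^{-2\alpha}$. The term linear in $z$ thus contributes $O(\epsilon L^{1-\alpha})$, and dominated convergence gives
\[
\frac{\Jo}{\lambda_h}\to-\frac{c_\alpha f}{8a^3}\int_{t^2<4a(1-\alpha)}|t|^{3-2\alpha}dt=-\kappa_\alpha fa^{-1-\alpha}.
\]
In $\partial_f\Jo$, the term containing $\partial_f\wo=O(\wo\wf)$ is $o(\lambda_h)$. The function $\partial_fR$ has the same scaled limit as $R/f$. This gives the second limit. The argument applies along any convergent sequence of parameters, so both limits are uniform.

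For (c), let $g$ be $\psi$ or $\partial_a\psi$. Then $\|g\|_\infty\le CL^{3/2}$ by \eqref{eq:d2}. By \eqref{eq:d4} and \eqref{eq:core}, $|g''|\le1$ on $|z|\le2c_1\sqrt L$. Taking $\varrho=c_1\sqrt L$ in \eqref{eq:Lambda} gives $|\Lambda g|\le CL^{3/2-\alpha}$ on $|z|\le c_1\sqrt L$. Elsewhere $|\Lambda g|\lesssim1$. The first claim follows from \eqref{eq:core}. If $\alpha>1/2$, then \eqref{eq:d1} shows that $|z|(q+|\partial_aq|)$ has integral $O(1)$, of which $O(h^c)$ comes from $|z|>c_1\sqrt L$. This proves the second claim.
\end{proof}

We will also use the identity
\begin{equation}\label{eq:bridge}
\int zq_s\,Q_{1-s}g=s\int zq\,g .
\end{equation}
It holds for $g\in L^1$, and for bounded $g$ if $\alpha>1/2$. Indeed, $(zq_s)*q_{1-s}=s\,zq$, as one sees by differentiating the characteristic functions.

\section{Expansion of the Maximum Likelihood Fit}\label{app:fit}

One expansion will serve for all three theorems. Suppose that, for fixed $\gamma\in(0,1]$ and $c_0>0$, there is $\omega\in[\ell,h^{c_0}]$ with
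\begin{equation}\label{eq:H}
\begin{gathered}
|\Theta(x+\ell z)-\Theta(x)|\le C\omega(|z|^\gamma+|z|)\quad\text{for all }x,z,\\
\text{and either }b\equiv0\text{ or }\omega=\ell^\gamma .
\end{gathered}
\end{equation}
For $\Theta\in C^{0,\gamma}$, this holds with $\omega=\ell^\gamma$.

Fix a starting state $x$ and take $(a,f)=D(x)$. The process $Z_s=(X_{sh}-x-shb(x))/\ell$, $0\le s\le1$, has generator $\mathcal A+\mathcal B_s$, where
\[
\mathcal B_s=\ell\,(\delta_sb)\,\partial+(\delta_s\Do)\,\partial^2-\epsilon\,(\delta_s\Df)\,\Lambda,\qquad
\delta_sg(z)=g(x+\ell z+shb(x))-g(x).
\]
Put $\rho(z)=\min\{1,\omega\br z\}$. This function is subadditive, and \eqref{eq:H} gives
\begin{equation}\label{eq:delta}
|\delta_s\Theta|\le C\rho,\qquad |\delta_s\Theta-\delta_0\Theta|\le C\omega^2 .
\end{equation}

\subsection{A Weighted Perturbation Estimate}
The remainder must retain the small factor $\epsilon$. To keep track of it, we use the barrier
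\[
\Omega_s=\frac{H_s}{1+H_s},\qquad H_s(z)=\epsilon\int_{-L}^{L}e^{\xi z-as\xi^2}d\xi .
\]
It decreases in $s$, increases in $|z|$, and satisfies $|\Omega_s'|\le L\Omega_s$. Completing the square gives $H_1\ge c\epsilon e^{z^2/(4a)}$ for $|z|\le2aL$. By monotonicity, $H_1\ge1$ beyond that range. Therefore
\begin{equation}\label{eq:wOmega}
\wf\le C\Omega_1 .
\end{equation}

\begin{lemma}\label{lem:barrier}
For $0\le t\le s\le1$ and $j=1,2$,
\begin{gather}
\E\rho(Z_s)^2\le C\omega^2,\qquad \E\Omega_s(Z_s)\lesssim\epsilon,\label{eq:b1}\\
Q_t\rho\le C\rho,\qquad Q_t(\Omega_s\br\cdot^{-j})\lesssim\Omega_{s-t}\br\cdot^{-j}+\epsilon .\label{eq:b2}
\end{gather}
The bounds \eqref{eq:b1} also hold with $Y$ in place of $Z$.
\end{lemma}

\begin{proof}
Let $\zeta(y)=y^2/(1+y^2)$, so that $\rho(z)^2\le\omega^2+2\zeta(\omega z)$. The generator applied to $\zeta(\omega\,\cdot)$ is at most $C(\ell\omega+\omega^2+\epsilon\omega^{2\alpha})$. This is at most $C\omega^2$ because $\omega\ge\ell$. Dynkin's formula gives the first bound.

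Since $(\partial_s+a\partial^2)H=0$ and $\Omega$ is a concave function of $H$, we have $(\partial_s+a\partial^2)\Omega\le0$. Direct differentiation gives
\[
|\Omega'|+|\Omega''|\le4L^2\min\{\Omega,1/H\},
\]
so $|\Lambda\Omega|\le CL^2$. For $|z|\le L$ we have $L^2\rho\le1$. For $|z|>L$, integration over $2\le|\xi|\le3$ gives $H\ge c\epsilon e^{2L}\ge c/\epsilon$. Consequently
\[
(\partial_s+\mathcal A+\mathcal B_s)\Omega_s\le C\Omega_s+C\epsilon L^2 .
\]
As $\Omega_0(0)\le2L\epsilon$, Gronwall's inequality gives the second bound. Setting $\mathcal B_s=0$ gives both bounds for $Y$.

Subadditivity gives $Q_t\rho\le\rho+\E\rho(Y_t)\le C\rho$. For $g=\Omega_s\br\cdot^{-j}$, we have $\|Q_tg-\phi_t*g\|_\infty\le C\epsilon\|\Lambda g\|_\infty\lesssim\epsilon$. In the Gaussian convolution, displacements larger than $L$ contribute $O(h)$. Smaller ones change $\br z^{-j}$ by a factor of at most $CL^2$. Finally, Jensen's inequality and $\phi_t*H_s=H_{s-t}$ give $\phi_t*\Omega_s\le\Omega_{s-t}$.
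\end{proof}

Let $\sigma\in[\epsilon,1]$. We say that a smooth function $g$ has \emph{type $\sigma$} if
\[
\|g\|_{C^3}\lesssim1,\qquad \ell|g'|+|g''|+|g'''|\lesssim\Omega_1\br z^{-2}+\sigma .
\]
With $u_s=Q_{1-s}g$, define $T[g]=T_b[g]+T_D[g]$ by
\[
T_b[g]=\ell\int_0^1\!\!\int q_s\,(\delta_0b)\,u_s'\,dz\,ds,\qquad
T_D[g]=\int_0^1\!\!\int q_s\bigl((\delta_0\Do)u_s''-\epsilon(\delta_0\Df)\Lambda u_s\bigr)dz\,ds .
\]

\begin{lemma}\label{lem:duhamel}
If $g$ has type $\sigma$, then $|T[g]|\lesssim\sigma\omega$ and
\[
\E g(Z_1)-\E g(Y_1)=T[g]+\tO(\sigma\omega^2).
\]
\end{lemma}

\begin{proof}
Put $\mathsf N_s=\Omega_s\br z^{-2}+\sigma$. Lemma \ref{lem:barrier} and \eqref{eq:Lambda} give
\begin{gather}
\ell|u_s'|+|u_s''|+|u_s'''|+\epsilon|\Lambda u_s|+\epsilon|\Lambda u_s'|\lesssim\mathsf N_s,\label{eq:u}\\
\E(\rho^j\mathsf N_s)(Y_s)\lesssim\sigma\omega^j,\qquad j=0,1,2.\label{eq:rhoN}
\end{gather}
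These imply the bound on $T[g]$. Let $G_s=\mathcal B_su_s$. Dynkin's formula gives
\[
\E g(Z_1)-\E g(Y_1)=\int_0^1\E G_s(Z_s)\,ds .
\]
By \eqref{eq:delta}, $\int_0^1\E G_s(Y_s)\,ds=T[g]+\tO(\sigma\omega^2)$. It remains to compare $\E G_s(Z_s)$ with $\E G_s(Y_s)$.

Set $P_s=\omega\Omega_s\br z^{-1}+\sigma\rho$, so that $P_s\ge\rho\mathsf N_s$. By Lemma \ref{lem:barrier},
\[
P_s+Q_tP_s\lesssim P_{s-t},\qquad \E(\rho P_s)(Z_s)\lesssim\sigma\omega^2 .
\]
We have $|G_s|\lesssim P_s$ and
\[
|G_s(z-y)-G_s(z)|\lesssim|y|^\gamma\bigl(P_s(z)+P_s(z-y)\bigr).
\]
For $|y|\le1/L$, this follows from \eqref{eq:H} and \eqref{eq:u}, since $\mathsf N_s$ changes by a bounded factor over that distance. For $|y|>1/L$, it follows from the bound on $G_s$.

For $j=1,2$, write $\partial^jQ_tG_s(z)=\int q_t^{(j)}(y)(G_s(z-y)-G_s(z))\,dy$. Then \eqref{eq:d5} gives
\[
|\partial^jQ_tG_s|\lesssim(1+|\log t|)^2\,t^{\gamma/2-1}P_{s-t}.
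\]
For the nonlocal term, use $|G_s(z-y)|\lesssim\rho(z)+\sigma\rho(y)$, the second bound in \eqref{eq:d5}, and $\epsilon\nu\le Cq$. They give
\[
\epsilon|\Lambda Q_tG_s(z)|\lesssim\epsilon t^{-\alpha}\rho(z)+\sigma\int_{|y|>1}\epsilon\nu\rho\,dy\lesssim t^{-\alpha}\sigma\rho(z).
\]
A second application of Dynkin's formula now yields
\[
|\E G_s(Z_s)-\E G_s(Y_s)|=\Bigl|\int_0^s\E(\mathcal B_{s-t}Q_tG_s)(Z_{s-t})\,dt\Bigr|
\lesssim\sigma\omega^2\int_0^1(t^{\gamma/4-1}+t^{-\alpha})\,dt .
\]
Here the formula is first applied away from $t=0$. Passing to the limit is valid because $G_s$ is bounded and uniformly continuous and $Z$ is continuous in probability.
\end{proof}

\subsection{The Score Equations}
Let $\eta=0$ if $\chi\equiv1$, and $\eta=h^\alpha$ otherwise. Below, $I$ and $T_D[\psi]$ are regarded as functions of the starting state.

\begin{proposition}\label{prop:fit}
\emph{(a)} Under \eqref{eq:H}, we have $|T_D[\psi]|\lesssim\epsilon\omega$, and every pointwise fit satisfies
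\[
|\hDo-\Do|\lesssim\omega,\qquad |\hDf-\Df|\lesssim\omega+\eta,\qquad
\hb-b=\frac{T_D[\psi]}{\ell I}+\tO\Bigl(\omega+\frac{\epsilon\omega(\omega+\eta)}{\ell}\Bigr).
\]
\emph{(b)} In either setting of Theorem \ref{thm:coef},
\[
|\hDo-\Do|\lesssim\epsilon h^c,\qquad |\hDf-\Df|\lesssim\epsilon h^c+\eta,\qquad
\hb-b=\Pi\bigl[2\Do T_D[\psi]/\ell\bigr]+\tO(\epsilon h^c).
\]
\end{proposition}

\begin{proof}
For $\theta=(\theta_1,\theta_2,\theta_3)$, put $q^\theta(z)=q(z-\theta_1;\theta_2,\theta_3)$ and $\psi_j^\theta=\partial_{\theta_j}\log q^\theta$. Up to a term independent of the parameter, $\mathcal M_x(\vartheta)$ equals $\E[\chi\log q^\theta(Z_1)]$ with $\theta=(\ell(\vartheta_1-b(x)),\vartheta_2,\vartheta_3)$. The true coefficients correspond to $\theta_0=(0,a,f)$. The fit corresponds to $\hth=\theta_0+d$, where
\[
d=(d_1,d_2,d_3)=(\ell(\hb-b),\,\hDo-\Do,\,\hDf-\Df).
\]
We treat both fits together. For a Fourier fit, let $\mathcal S=\mathcal S_N$. For a pointwise fit, let $\mathcal S=\mathbb R$ and let $\mu$ be the point mass at $x$. In both cases $d_j\in\mathcal S$. On $\mathcal S$, the $L^2(\mu)$ norm is equivalent to the supremum $\|\cdot\|$ over the support of $\mu$. In particular, each $\varphi\in\mathcal S$ satisfies $|\varphi|\ge c\|\varphi\|$ on a set of $\mu$-measure at least $c$.

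\smallskip
\emph{Step 1: $d_1$ is bounded.}
Dynkin's formula for $\zeta(X_h-x)$ gives $\mathbb P_x(|X_h-x|>1/M)\le Ch$, so $\E\chi\ge1/2$. The function $\zeta_L(z)=L\log(1+z^2/L)$ satisfies
\[
|\zeta_L'|\le\sqrt L,\qquad |\zeta_L''|\le2,\qquad |\Lambda\zeta_L|\le CL^{1-\alpha}.
\]
By Dynkin's formula with localization, $\E\zeta_L(Z_1)\le C$. From \eqref{eq:d1},
\[
-\log q^{\theta_0}\le C+C\min\{z^2,L+\log\br z\}\le C+C\zeta_L,\qquad
\log q^\theta\le C-\log\br{\theta_1}+\zeta_L .
\]
Comparing the objective at $\hth$ and at $\theta_0$ gives $\int\log\br{d_1}\,d\mu\le C$. Hence $\|d_1\|\le C$, and the constraint $|\hb|\le1/h$ is inactive.

Put $F_j=\E[\chi\psi_j^{\hth}(Z_1)]$. Moving any one coefficient toward its true value is feasible, so
\begin{equation}\label{eq:opt}
\int\varphi F_1\,d\mu=0\quad(\varphi\in\mathcal S),\qquad \int d_jF_j\,d\mu\ge0\quad(j=1,2,3).
\end{equation}
Write $F_j=\int\psi_j^{\hth}q+E_j$. By \eqref{eq:d2}, replacing $\chi$ by $1$ changes $F_1$ by $\tO(\ell h)$, and changes $F_2$ and $F_3$ by $\tO(\epsilon\eta)$. Note that $\epsilon\eta\le h\le\omega^2$.

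\smallskip
\emph{Step 2: $d_1$ and $d_2$ are small.}
All scores have type $1$, so Lemma \ref{lem:duhamel} gives $E_j=\tO(\omega)$. By \eqref{eq:d1}--\eqref{eq:d3} and \eqref{eq:core}, we may replace the first two scores and the density by their Gaussian counterparts, at a cost of $O(h^c)$. Thus
\[
F_1=-\frac{d_1}{2\hDo}+O(h^c),\qquad F_2=\frac{d_1^2-2d_2}{4\hDo^2}+O(h^c).
\]
Now \eqref{eq:opt} gives $\|d_1\|+\|d_2\|\le Ch^c$.

\smallskip
\emph{Step 3: refined estimates.}
We may now restrict to admissible $\theta$ with $|\theta_1|+|\theta_2-a|\le L^{-2}$. On this convex set, $q^\theta\asymp q$ by \eqref{eq:d1} and \eqref{eq:d2}. Hence \eqref{eq:d4} and \eqref{eq:wOmega} give
\begin{equation}\label{eq:scores}
|\partial_z^i\psi_1^\theta|\lesssim\Omega_1\br z^{-2}\quad(i=2,3),\qquad
|\partial_z^i\psi_3^\theta|\lesssim\Omega_1\br z^{-i}\quad(i=1,2,3).
\end{equation}
The same bounds hold for the $\theta$-derivatives. Since $\ell\br z^{-1}\le\br z^{-2}+h$, the scores $\psi_1^\theta,\psi_2^\theta,\psi_3^\theta$ and their $\theta$-derivatives have types $\epsilon+\ell$, $1$ and $\epsilon$, respectively. By Lemma \ref{lem:duhamel},
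\begin{equation}\label{eq:E}
\begin{gathered}
E_1=T[\psi_1^{\hth}]+\tO((\epsilon+\ell)\omega^2),\qquad E_2=T[\psi_2^{\hth}]+\tO(\omega^2),\\
E_3=T[\psi_3^{\hth}]+\tO(\epsilon\omega^2+\epsilon\eta).
\end{gathered}
\end{equation}
The functional $T_D$ does not involve $u_s'$. So \eqref{eq:scores} and Lemma \ref{lem:barrier} also give
\begin{equation}\label{eq:T1}
|T_D[\psi_1^\theta]|+|\nabla_\theta T_D[\psi_1^\theta]|\lesssim\epsilon\omega,\qquad
|T_b[\psi_1^\theta]|+|\nabla_\theta T_b[\psi_1^\theta]|\lesssim\ell\omega .
\end{equation}

Let $I_j=\int(\psi_j^{\hth})^2q^{\hth}$. Then $I_2\ge c$ by \eqref{eq:d3}. Also $I_3\ge c\epsilon L^{-2\alpha}$, because $\partial_fq\asymp q\asymp\epsilon\nu$ on $|z|\ge L$. We claim that
\begin{align}
F_1&=-d_1\bigl(I+\tO(|d|)\bigr)+E_1,\label{eq:F1}\\
F_2&=-d_2I_2+\tO(|d_1|+d_2^2+\epsilon|d_3|)+E_2,\notag\\
F_3&=-d_3I_3+\tO(\epsilon|d_1|+\epsilon|d_2|+\epsilon^2|d_3|)+E_3.\notag
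\end{align}
For the first line, $\theta\mapsto\int\psi_1^\theta q$ vanishes at $\theta_1=0$ by parity. Its $\theta_1$-derivative at $\theta_0$ is $-I$, and its second derivatives are $\tO(1)$. For the other two lines, write $\int\psi_j^{\hth}q=\int\psi_j^{\hth}(q^{\theta_0}-q^{\hth})$. Move from $\hth$ to $\theta_0$ one coordinate at a time, starting with coordinate $j$. Taylor's formula gives the stated errors, by \eqref{eq:d2} and
\[
\|\partial_{\theta_3}q^\theta\|_1=\int|\psi_3^\theta|q^\theta\le C\epsilon,\qquad \|\partial_{\theta_3}^2q^\theta\|_1\le C\epsilon^2 .
\]

Inserting the last two lines into \eqref{eq:opt} and absorbing the small terms gives
\begin{equation}\label{eq:d23}
\|d_2\|\lesssim\|d_1\|+\epsilon\|d_3\|+\|E_2\|,\qquad \|d_3\|\lesssim\|d_1\|+\|d_2\|+\|E_3\|/\epsilon .
\end{equation}
In particular, $\|d\|\le Ch^c$. Then \eqref{eq:opt} and \eqref{eq:F1} give $\|d_1\|\le C\|E_1\|\lesssim(\epsilon+\ell)\omega$. Returning to \eqref{eq:d23}, we get $\|d_2\|\lesssim\omega$ and $\|d_3\|\lesssim\omega+\eta$. By \eqref{eq:E} and \eqref{eq:T1},
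\[
E_1=T_D[\psi]+\tO(\ell\omega+\epsilon\omega(\omega+\eta)).
\]
For a pointwise fit $F_1=0$, so \eqref{eq:F1} proves (a).

\smallskip
\emph{Step 4: the $C^2$ case.}
Take $\gamma=1$ and $\omega=\ell$. The even part of $\delta_0\Theta$ is $O(\rho^2)$. When $\theta_1=0$, the score $\psi_1^\theta$ is odd and the other two are even. Only the even part of $\delta_0\Theta$ then contributes to the following terms, and \eqref{eq:b1} and \eqref{eq:rhoN} give
\[
T_b[\psi_1^\theta]=\tO(\ell h),\qquad T_D[\psi_2^\theta]=\tO(h),\qquad T_D[\psi_3^\theta]=\tO(\epsilon h).
\]
These bounds persist at $\hth$, by $|d_1|\lesssim\ell$ and the bounds on the $\theta$-derivatives. We also have $T_b[\psi_2^{\hth}]=\tO(h)$ directly. By \eqref{eq:scores} and \eqref{eq:b2} with $j=1$, we have $T_b[\psi_3^{\hth}]=\tO(\epsilon h)$. Therefore
\[
E_1=T_D[\psi]+\tO(\ell h+\epsilon\ell(\ell+\eta)),\qquad E_2=\tO(h),\qquad E_3=\tO(\epsilon(h+\eta)).
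\]
It follows that $\|d_1\|\lesssim\epsilon\ell$. Since $h=\epsilon h^\alpha$, \eqref{eq:d23} gives the first two claims of (b). By Lemma \ref{lem:moments}(a), \eqref{eq:F1} now reads
\[
F_1=-\frac{d_1}{2\Do}+T_D[\psi]+\tO(\epsilon\ell h^c).
\]
The equality in \eqref{eq:opt} gives the third claim.
\end{proof}

\section{Proofs of Theorems \ref{thm:coef} and \ref{thm:value}}\label{app:smooth}

\begin{proof}[Proof of Theorem \ref{thm:coef}]
Proposition \ref{prop:fit}(b) gives the claims on $\hDo$ and $\hDf$, since $\eta\le\epsilon h^{2\alpha-1}$. For the drift, we compute $T_D[\psi]$, with $u_s=Q_{1-s}\psi$ and $\omega=\ell$.

By the Markov property, the term containing $\Df$ is $-\epsilon\int_0^1\E[(\delta_0\Df)(Y_s)\Lambda\psi(Y_1)]\,ds$. The Cauchy--Schwarz inequality, \eqref{eq:b1} and Lemma \ref{lem:moments}(c) bound it by $C\epsilon\ell L^{3/2-\alpha}$.

In the other term, replace $\delta_0\Do(z)$ by $\ell\Do'(x)z$. For $|z|\le1/\ell$, the difference is $O(\rho^2)$. Since $|u_s''|\lesssim\Omega_s\br z^{-2}+\epsilon$, this costs $\tO(\epsilon h)$. For $|z|>1/\ell$, the difference is $O(\ell|z|)$. There $|z|q_s\le C\epsilon\ell^{2\alpha}$, by \eqref{eq:d1} and scaling. Since $\|u_s''\|_1\le\|\psi''\|_1\lesssim1$, this costs $\tO(\epsilon\ell^{1+2\alpha})$. Now \eqref{eq:bridge} gives
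\[
T_D[\psi]=\tfrac12\ell\Do'(x)\Jo+O(\epsilon\ell L^{3/2-\alpha}).
\]
Lemma \ref{lem:moments}(b) and Proposition \ref{prop:fit}(b) give the expansion of $\hb$.

Finally, $\Pi\Do'=\Do'$ in both settings. Hence
\[
\int B\Do'\Do^{-1}d\mu=-\kappa_\alpha\int\Df\Do^{-1-\alpha}(\Do')^2d\mu ,
\]
where for a pointwise fit $\mu$ may be taken uniform. This is negative unless $\Do$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Subtracting the two equations gives
\begin{equation}\label{eq:diff}
\widehat\cL(\hV-V)=(\hb-b)V'+(\hDo-\Do)V''-(\hDf-\Df)\Lambda V .
\end{equation}
In case (a), we have $U,V\in C^2$. Theorem \ref{thm:coef} then gives $\|\widehat\cL(\hV-V-\lambda_hU)\|_\infty=o(\lambda_h)$, and Lemma \ref{lem:max} proves (a).

For (b), we choose the reward so that an error in $\Df$ cannot cancel the drift error. Fix $x_0$ with $B(x_0)\ne0$. Let $\Lambda^{-1}$ invert $\Lambda$ on the nonzero Fourier modes and annihilate constants. Consider the periodic distribution $g\mapsto(\Lambda^{-1}g)'(x_0)$. Suppose that it vanished on all smooth mean-zero $g$ supported away from $x_0$. It would then be a constant plus a finite combination of derivatives of the point mass at $x_0$. So $k|k|^{-2\alpha}$ would agree with a polynomial on $\mathbb Z\setminus\{0\}$. This is impossible, since it is odd, nonzero and sublinear.

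Hence there is a smooth periodic $V$ with $\Lambda V=0$ near $x_0$ and $B(x_0)V'(x_0)>0$. Take $r=\cL V\in C^2$. By \eqref{eq:diff} and Theorem \ref{thm:coef},
\[
\widehat\cL(\hV-V)\ge c\lambda_h
\]
on a fixed open interval $\cI$ containing $x_0$, for all small $h$ and all tail weights. In particular, $m:=\|\hV-V\|_\infty>0$.

Let $0\le\varphi\le1$ be smooth and periodic, supported in $\cI$ modulo $2\pi$, with $\varphi(x_0)=1$. The function $v=\hV-V-3m\varphi$ satisfies $v(x_0)\le-2m$, and $v\ge-m$ off the support of $\varphi$. So it has a negative global minimum in $\cI$. The fitted coefficients are uniformly bounded, so $\widehat\cL v\ge c\lambda_h-Cm$ on $\cI$. Lemma \ref{lem:max} gives $c\lambda_h-Cm<0$, which proves (b).
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}\label{app:rough}

If $\alpha\le1/2$, then $\epsilon\le\ell$. Proposition \ref{prop:fit}(a) with $\omega=\ell^\gamma$ shows that $\widehat\Theta\to\Theta$ uniformly. Part (a) then follows from \eqref{eq:diff} and Lemma \ref{lem:max}. Except in Lemma \ref{lem:sieve}, we assume from now on that $\alpha>1/2$.

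The fitted drift may now be unbounded as $h\to0$, so we need stability in a weaker norm. Let $\cC^t=B^t_{\infty,\infty}$ be the periodic H\"older--Zygmund spaces. We use the following standard facts \cite[Chapter 2]{BCD}.
\begin{itemize}
\item The norms satisfy the interpolation inequality in $t$. We have $L^\infty\subset\cC^0$, and $\cC^t$ embeds compactly in $\cC^{t'}$ for $t'<t$.
\item The operator $\Lambda:\cC^t\to\cC^{t-2\alpha}$ is bounded, and $\|v\|_{\cC^{t+2}}\le C(\|v''\|_{\cC^t}+\|v\|_\infty)$.
\item Multiplication is continuous from $\cC^t\times\cC^{-t'}$ to $\cC^{-t'}$ when $t>t'>0$.
\item For $0<s<1$, the space $\cC^{-s}$ consists of constants plus derivatives of periodic $C^{0,1-s}$ functions. Thus $\|g\|_{\cC^{-s}}\asymp\sup_\cI|\cI|^{s-1}|\int_\cI g|$, over intervals of length at most $2\pi$.
\end{itemize}
Put $\|g\|_{s,\ell}=\|g\|_{\cC^{-s}}+\ell^s\|g\|_\infty$, so that $\|g\|_{s,\ell}\le C\|g\|_\infty$.

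\begin{lemma}\label{lem:weak}
Let $0<s<1/2$ and $\max\{0,s-2+2\alpha\}<\gamma<1$. Let $D\in C^{0,\gamma}$ and let $b_*$ be continuous. Suppose that, along a sequence $h\to0$,
\[
\|\widehat D-D\|_\infty\lesssim\ell^\gamma,\qquad \|\hb/\hDo-b_*/\Do\|_{s,\ell}\to0 .
\]
Then $\hV\to V_*$ uniformly, for every continuous reward.
\end{lemma}

\begin{proof}
Put $G=\hb/\hDo$, $\widehat\tau=\hDf/\hDo$ and $\tau=\Df/\Do$. Then $\|\hV\|_\infty\le C$ and
\begin{equation}\label{eq:ode}
\hV''=-G\hV'+\widehat\tau\Lambda\hV+(\beta\hV-r)/\hDo .
\end{equation}
Choose $t$ with $\max\{0,s-2+2\alpha\}<t<\min\{s,\gamma\}$, and set $\Xi=1+\|\hV''\|_{s,\ell}<\infty$. Interpolation between $\cC^{2-s}$ and $\cC^2$ gives
\[
\|\Lambda\hV\|_\infty\le C\|\hV\|_{\cC^{2-s+t}}\le C\ell^{-t}\Xi .
\]
The product estimate gives $\|G\hV'\|_{s,\ell}\le C\|\hV\|_{\cC^{3/2}}$ and
\begin{align*}
\|\widehat\tau\Lambda\hV\|_{s,\ell}
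&\le C\|\tau\Lambda\hV\|_{\cC^{-t}}+C(\|\widehat\tau-\tau\|_\infty+\ell^s)\|\Lambda\hV\|_\infty\\
&\le C\|\hV\|_{\cC^{2\alpha-t}}+o(1)\,\Xi .
\end{align*}
Let $p=\max\{3/2,2\alpha-t\}$, so that $p<2-s$. By \eqref{eq:ode} and interpolation,
\[
\Xi\le C+C\,\Xi^{p/(2-s)}+o(1)\,\Xi .
\]
Hence $\Xi$ is bounded, and every subsequence of $\hV$ has a further subsequence converging in $\cC^p$, say to $v$.

We have $(\widehat\tau-\tau)\Lambda\hV\to0$ uniformly. The other products in \eqref{eq:ode} converge by the product estimate. Thus
\[
v''=-(b_*/\Do)v'+\tau\Lambda v+(\beta v-r)/\Do
\]
as distributions. If $v\in\cC^{p'}$ with $2\alpha-t\le p'<2\alpha$, this equation gives $v\in\cC^{p'+2-2\alpha}$. After finitely many steps the exponent exceeds $2\alpha$. Then $\Lambda v$ is continuous and $v\in C^2$. Lemma \ref{lem:max} gives $v=V_*$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Fix $\iota\in(1,2\alpha)$. There is a kernel $K(p,z)\in\mathbb R^2$, defined for $p=(a,f)\in[1/M,M]^2$ and odd in $z$, with the following properties. First,
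\begin{equation}\label{eq:K}
\int\br z^\iota|\nabla_p^jK(p,z)|\,dz\lesssim1,\qquad j=0,1,2.
\end{equation}
Second, its moment $(m_{\mathrm o},m_{\mathrm f})=\int zK\,dz$ satisfies, uniformly in $p$,
\begin{equation}\label{eq:curl}
\partial_fm_{\mathrm o}-\partial_am_{\mathrm f}=-L^{2-\alpha}\bigl(\kappa_\alpha a^{-1-\alpha}+o(1)\bigr).
\end{equation}
Third, under \eqref{eq:H}, every pointwise fit satisfies $\|\widehat D-D\|_\infty\lesssim\omega$ and
\begin{equation}\label{eq:ratio}
\frac{\hb(x)}{\hDo(x)}=\frac{b(x)}{\Do(x)}+\Phi(D(x),x)+\tO\Bigl(\omega+\frac{\epsilon\omega^2}{\ell}\Bigr),
\end{equation}
where
\[
\Phi(p,x)=\frac\epsilon\ell\int K(p,z)\cdot\bigl(D(x+\ell z)-D(x)\bigr)\,dz .
\]
\end{lemma}

\begin{proof}
With $u_t=Q_{1-t}\psi$, take
\[
K=\frac1{aI}\int_0^1q_t\,\bigl(\epsilon^{-1}u_t'',\,-\Lambda u_t\bigr)\,dt .
\]
This is odd in $z$, and $\Phi(D(x),x)=T_D[\psi]/(\ell aI)$. Since $\eta\le\ell\le\omega$, Proposition \ref{prop:fit}(a) gives the third property.

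For $j\le2$, the bounds \eqref{eq:d4}, \eqref{eq:d5}, \eqref{eq:wOmega} and \eqref{eq:b2} give
\[
|\nabla_p^j(q_tu_t'')|+\epsilon|\nabla_p^j(q_t\Lambda u_t)|\lesssim\bigl(1+|\log(t(1-t))|\bigr)^2q_t\,\bigl(\Omega_t\br z^{-2}+\epsilon\bigr).
\]
We have $\E\Omega_t(Y_t)\lesssim\epsilon$ and $\E\br{Y_t}^\iota\le C$. Together with Lemma \ref{lem:moments}(a), this proves \eqref{eq:K}. By \eqref{eq:bridge},
\[
(m_{\mathrm o},m_{\mathrm f})=\frac1{2aI}\,(\Jo/\epsilon,\,-\Jf),
\]
so \eqref{eq:curl} follows from Lemma \ref{lem:moments}.
\end{proof}

\begin{lemma}\label{lem:sieve}
Fix $\alpha\in(0,1)$, $h$, $\chi$ and $r$. For any Fourier fits $\widehat\Theta_N$ of degrees $N\to\infty$, there are pointwise fits $\widetilde\Theta_N$ whose value functions satisfy $\|\hV_N-\widetilde V_N\|_\infty\to0$.
\end{lemma}

\begin{proof}
The function $\mathcal M_x(\vartheta)$ is bounded, and is continuous in $\vartheta\in\mathcal P_h$. The Fej\'er means of a pointwise fit take values in $\mathcal P_h$ and converge to it almost everywhere. Comparison with them shows that $\max\mathcal M_x-\mathcal M_x(\widehat\Theta_N(x))\to0$ in $L^1$. Choose measurably a maximizer $\widetilde\Theta_N(x)$ nearest to $\widehat\Theta_N(x)$. By compactness of $\mathcal P_h$, their difference tends to zero in measure.

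By Lemma \ref{lem:max} and interpolation, both value functions are bounded in $W^{2,\infty}$. So $v_N=\hV_N-\widetilde V_N$ satisfies $\widehat\cL_Nv_N\to0$ in $L^1$. Divide this equation by its diffusion coefficient. Along a further subsequence of any subsequence, the resulting coefficients converge weak-$*$, while $v_N$, $v_N'$ and $\Lambda v_N$ converge uniformly. The limit of $v_N$ solves a homogeneous equation which, after multiplication by a positive function, is covered by Lemma \ref{lem:max}. It is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
By Lemma \ref{lem:sieve}, it suffices to treat pointwise fits.

\smallskip
\emph{Part (a).} By decreasing $\gamma$, we may assume that $\alpha-1/2<\gamma<1/2$. Take $\omega=\ell^\gamma$ and put
\[
\delta=\epsilon\ell^{2\gamma-1}=h^{\gamma+1/2-\alpha}.
\]
For $\cI=[u,v]$, we have $\int_\cI(D(x+y)-D(x))\,dx=\int_0^y(D(v+t)-D(u+t))\,dt$. So for constant $p$ and $j=0,1$, \eqref{eq:K} gives
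\[
|\nabla_p^j\Phi(p,x)|\lesssim\delta\ell^{-\gamma},\qquad \Bigl|\int_\cI\nabla_p^j\Phi(p,x)\,dx\Bigr|\lesssim\epsilon|\cI|^\gamma .
\]
Suppose that $\ell\le|\cI|\le2\pi$. Divide $\cI$ into $2^n$ equal intervals $\cI'$, and let
\[
S_n=\sum_{\cI'}\int_{\cI'}\Phi(D(\min\cI'),x)\,dx .
\]
Then $|S_0|\lesssim\epsilon|\cI|^\gamma$ and $|S_{n+1}-S_n|\lesssim\epsilon2^n(2^{-n}|\cI|)^{2\gamma}$. Stop when $2^{-n}|\cI|\asymp\ell$. Since $2\gamma<1$, the increments sum to $\tO(\delta|\cI|)$. The pointwise bound on $\nabla_p\Phi$ shows that the last sum is within $\tO(\delta|\cI|)$ of $\int_\cI\Phi(D(x),x)\,dx$. Therefore
\[
\Bigl|\int_\cI\Phi(D(x),x)\,dx\Bigr|\lesssim\epsilon|\cI|^\gamma+\delta|\cI|\lesssim\delta|\cI|^{1-\gamma}.
\]
For $|\cI|<\ell$, the same final bound follows from the pointwise bound on $\Phi$. By \eqref{eq:ratio}, $\|\hb/\hDo-b/\Do\|_{\gamma,\ell}\lesssim\delta+\omega$, which tends to zero as a power of $h$. Lemma \ref{lem:weak} with $s=\gamma$ and $b_*=b$ proves (a).

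\smallskip
\emph{Part (b): the model.} Let $\gamma_c=\alpha-1/2$. To each step $h$ attach the frequency and amplitude
\[
k=\bigl\lceil e^{-\sqrt L}/\ell\bigr\rceil=\ell^{-1+o(1)},\qquad
A=\Bigl(\frac{2}{\kappa_\alpha\lambda_hk}\Bigr)^{1/2}=\ell^{\gamma_c+o(1)} .
\]
Then $k\ell\to0$ faster than any power of $1/L$, and
\begin{equation}\label{eq:tune}
\tfrac12\epsilon A^2k=(\kappa_\alpha L^{2-\alpha})^{-1}.
\end{equation}
Let $\mathcal G$ be a countable set of real trigonometric polynomials that is dense in the continuous periodic functions. Let $(g_n)$ list each member of $\mathcal G$ infinitely often. Define
\[
D=(1,1)+\sum_{n\ge1}D^{(n)},\qquad D^{(n)}(x)=A_n\bigl(\sin k_nx,\ g_n(x)\cos k_nx\bigr),
\]
where the subscript $n$ refers to a step $h_n$. Put $\gamma_n=\gamma_cn/(n+1)$ and $\ell_0=1$. Choose $h_n\downarrow0$ successively, so small that
\[
\sum_{j<n}\|D^{(j)}\|_{C^1}\le L_n,\qquad \|D^{(n)}\|_{C^{0,\gamma_n}}\le2^{-n-1}\ell_{n-1}.
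\]
This is possible because $Ak^{\gamma_n}\to0$ as $h\to0$, for each fixed $n$. The function $D$ takes values in $[1/2,3/2]^2$ and belongs to $C^{0,\gamma}$ for all $\gamma<\gamma_c$. Set $b\equiv0$.

\smallskip
\emph{Part (b): the fitted drift.} Fix $g\in\mathcal G$ and let $n\to\infty$ through the indices with $g_n=g$. We drop the subscript $n$, and allow constants to depend on $g$. Write
\[
D=D^<+D^{(n)}+D^>,\qquad D^>=\sum_{j>n}D^{(j)}.
\]
Then $\|(D^<)'\|_\infty\le L$ and $\|D^>\|_{C^{0,\gamma_1}}\le C\ell$. Thus \eqref{eq:H} holds with exponent $\gamma_1$ and $\omega=Ak\ell=\ell^{\gamma_c+o(1)}$. By \eqref{eq:tune}, $\epsilon\omega^2/\ell\le Ck\ell$. So the remainder in \eqref{eq:ratio} tends to zero uniformly.

In $D(x+\ell z)-D(x)$, the increments of $D^<$, $D^>$ and $g$ contribute $\tO(\ell\br z)$. Since $K$ is odd, it follows that
\begin{equation}\label{eq:Phi}
\Phi(p,x)=\epsilon Ak\bigl(\Gamma_{\mathrm o}(p)\cos kx-g(x)\Gamma_{\mathrm f}(p)\sin kx\bigr)+\tO(\epsilon),
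\end{equation}
where
\[
\Gamma=(\Gamma_{\mathrm o},\Gamma_{\mathrm f})=\int K(p,z)\frac{\sin(k\ell z)}{k\ell}\,dz .
\]
By \eqref{eq:K}, $\Gamma$ and its first two derivatives are $\tO(1)$. Since $|\sin y-y|\le2|y|^\iota$, they differ from those of $(m_{\mathrm o},m_{\mathrm f})$ by $\tO((k\ell)^{\iota-1})=o(1)$.

Put $p=D(x)$ in \eqref{eq:Phi} and expand to first order around $D^<(x)$. As $\epsilon Ak\le C/A$, the Taylor remainder and $D^>$ contribute $\tO(A+\ell/A)=o(1)$. The term linear in $D^{(n)}$ is
\[
\epsilon A^2k\Bigl(g\,\partial_f\Gamma_{\mathrm o}\cos^2kx-g\,\partial_a\Gamma_{\mathrm f}\sin^2kx+(\partial_a\Gamma_{\mathrm o}-g^2\partial_f\Gamma_{\mathrm f})\sin kx\cos kx\Bigr).
\]
Separating the constant parts of $\cos^2$ and $\sin^2$, we obtain
\[
\Phi(D(x),x)=\tfrac12\epsilon A^2k\,g(x)\,(\partial_f\Gamma_{\mathrm o}-\partial_a\Gamma_{\mathrm f})(D^<(x))+\sum_{j=\pm1,\pm2}\varphi_j(x)e^{ijkx}+o(1)
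\]
uniformly, with $\|\varphi_j\|_{C^1}\lesssim1/A$. By \eqref{eq:curl} and \eqref{eq:tune}, the first term converges uniformly to $-g\Do^{-1-\alpha}$.

Fix $0<\gamma<\gamma_c<s<1/2$ with $s-\gamma<2-2\alpha$. Integration by parts gives $|\int_\cI\varphi_je^{ijkx}|\lesssim A^{-1}\min\{|\cI|,1/k\}$. Since $\ell\le1/k$,
\[
\|\varphi_je^{ijkx}\|_{s,\ell}\lesssim A^{-1}k^{-s}=\ell^{s-\gamma_c+o(1)}\to0 .
\]
We have shown that, along the indices with $g_n=g$,
\begin{equation}\label{eq:limit}
\|\hb/\hDo+g\Do^{-1-\alpha}\|_{s,\ell}\to0,\qquad \|\widehat D-D\|_\infty\le\ell^\gamma\ \text{ for large }n .
\end{equation}
Both statements are uniform over tail weights and fits.

\smallskip
\emph{Part (b): conclusion.} Given $b_*$, choose $g^{(j)}\in\mathcal G$ converging uniformly to $-b_*\Do^\alpha$. Choose increasing indices $n_j$ with $g_{n_j}=g^{(j)}$, so large that the first norm in \eqref{eq:limit} is at most $1/j$ and the second bound holds. Along the steps $h_{n_j}$, the hypotheses of Lemma \ref{lem:weak} are satisfied. Hence $\hV\to V_*$ uniformly.
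\end{proof}

\end{document}
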